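\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Rb}{\overline{\R}_+}
\DeclareMathOperator{\mes}{mes}

\begin{document}
\title{\Large A Short Proof of Pontryagin's Maximum Principle for Infinite Horizon Problems with Summable Dynamics and with State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.} We give a short proof of Tauchnitz's maximum principle for bounded strong local minimizers on the infinite horizon, with state constraints and with equality constraints at $t=0$ and $t=\infty$. The assumptions are his: the data are continuously differentiable in the state up to $t=\infty$, the dynamics and its state derivative are summable along the minimizer, and the linearization error satisfies a tail condition. Periodic needle variations and the fixed point theorems of Banach and Brouwer show that the linearized problem can be separated from an open cone. The separating functional contains all multipliers. No extremal principle, subdifferential calculus or limit of approximate multipliers is needed. \\[2mm]
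\textbf{Keywords.} Pontryagin Maximum Principle $\cdot$ Infinite Horizon $\cdot$ State Constraints $\cdot$ Needle Variations $\cdot$ Fixed Point Theorems
\end{abstract}

\section{Introduction}
Optimization over an unbounded time interval entered economics with Ramsey's model of saving \cite{Ramsey}. The maximum principle of Pontryagin et al.\ \cite{Pontryagin} extends to such problems, but the expected transversality conditions at infinity may fail without further assumptions (cf.\ \cite{Halkin,AseKry}). Problems with state constraints have been studied under various hypotheses (cf.\ \cite{Brodskii,Seierstad,BCF}). For bounded processes along which the dynamics and its linearization are summable, and under a smoothness and a tail condition, Tauchnitz \cite[Theorem 2.7]{T} obtained the adjoint equation, the maximum condition and both transversality conditions. The measures attached to the state constraints may carry mass at infinity. His proof, also presented in \cite{TBook}, verifies the assumptions of the extremal principle of Ioffe \& Tikhomirov \cite{IT}. We know of no other proof of this theorem.

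Here we prove the same theorem directly. In contrast to \cite{T}, we ask only that the needle variations depend continuously on their parameters. An explicit periodic switching rule is then sufficient. One contraction yields the varied trajectories on all of $[0,\infty]$, their continuity in the parameters and their first order expansion.

The ideas have classical sources. The combination of rapid switching, Brouwer's theorem and convex separation goes back to Gamkrelidze \cite{Gamkrelidze}, Halkin \& Neustadt \cite{HN} and Neustadt \cite{Neustadt}. Treating a state constraint as a cone of continuous functions is due to Dubovitskii \& Milyutin \cite{DM}. A contraction with parameters is used for needle variations by Blot \& Yilmaz \cite{BY}, who follow Michel. From \cite{T} we keep the state space, the class of comparison controls and, as in \cite{IT}, the description of the adjoint as the tail of a measure. Our contribution is the arrangement of these ideas into a short, complete proof on the infinite horizon.

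Section \ref{SecProblem} contains the assumptions and the theorem, and Section \ref{SecProof} the proof. In Section \ref{SecRelation} we compare it with earlier proofs.

\section{Problem Formulation and the Maximum Principle} \label{SecProblem}
Put $\R_+=[0,\infty)$ and let $\Rb=[0,\infty]$ be its compactification. The problem is
\begin{align}
& J(x,u)=\int_0^\infty \omega(t) f\big(t,x(t),u(t)\big)\,dt \to \inf, \label{P1}\\
& \dot x(t)=\varphi\big(t,x(t),u(t)\big), \label{P2}\\
& h_0\big(x(0)\big)=0, \qquad \lim_{t\to\infty} h_1\big(t,x(t)\big)=0, \label{P3}\\
& u(t)\in U, \label{P4}\\
& g_j\big(t,x(t)\big)\le 0, \quad t\in\R_+, \quad j=1,\dots,l. \label{P5}
\end{align}
Here $x(t)\in\R^n$, the set $U\subseteq\R^m$ is non-empty and otherwise arbitrary, and $\omega\in L_1(\R_+,\R)$. The functions $f$ and $g_j$ are scalar, and $h_i$ takes values in $\R^{s_i}$. The following definitions are those of \cite{T}.

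\begin{definition}
A pair $(x,u)\in W^1_\infty(\R_+,\R^n)\times L_\infty(\R_+,U)$ belongs to $\mathscr A_{adm}$ if (\ref{P2})--(\ref{P5}) hold and the integrand in (\ref{P1}) is summable. A pair $(x_*,u_*)\in\mathscr A_{adm}$ is a strong local minimizer if $J(x,u)\ge J(x_*,u_*)$ for all $(x,u)\in\mathscr A_{adm}$ with $\|x-x_*\|_\infty$ sufficiently small.
\end{definition}

\begin{definition}
We write $(x_*,u_*)\in\mathscr A_{Lip}$ if every compact $U_1\subset\R^m$ admits a $\gamma>0$ such that $f,\varphi,h_0,h_1,g_j$ and their derivatives with respect to $x$ are uniformly continuous on $V_\gamma\times U_1$, where
$$V_\gamma=\{(t,x)\in\Rb\times\R^n \mid \|x-x_*(t)\|\le\gamma\}.$$
\end{definition}

\begin{definition}
We write $(x_*,u_*)\in\mathscr A_{lim}$ if
\begin{equation} \label{Sum}
\int_0^\infty \big\|\varphi\big(t,x_*(t),u_*(t)\big)\big\|\,dt<\infty, \qquad
\int_0^\infty \big\|\varphi_x\big(t,x_*(t),u_*(t)\big)\big\|\,dt<\infty,
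\end{equation}
and if, for some $\gamma>0$, every $\delta>0$ admits a $T>0$ with
\begin{equation} \label{Tail}
\int_T^\infty \big\|\varphi(t,x_1,u_*)-\varphi(t,x_2,u_*)-\varphi_x(t,x_*,u_*)(x_1-x_2)\big\|\,dt\le\delta\|x_1-x_2\|_\infty
\end{equation}
for all $x_1,x_2\in W^1_\infty(\R_+,\R^n)$ with $\|x_i-x_*\|_\infty\le\gamma$.
\end{definition}

As in (\ref{Tail}), we often omit the argument $t$ of states and controls.

\begin{remark}
By (\ref{P2}) and (\ref{Sum}) the limit $x_*(\infty)$ exists, so $V_\gamma$ is compact. Continuity on $V_\gamma\times U_1$ includes the points with $t=\infty$. Hence the data and their state derivatives are bounded there and have limits at infinity. The assumption is used in this sense in \cite[Lemmas 3.6 and 3.9]{T}. For $h_1$ and $g_j$ the limits occur in the statement of the theorem. Limits of $f$ and $\varphi$ will not be used.
\end{remark}

The Pontryagin function is
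$$H(t,x,u,p,\lambda_0)=-\lambda_0\,\omega(t)f(t,x,u)+\langle p,\varphi(t,x,u)\rangle.$$

\begin{theorem}[Tauchnitz] \label{PMP}
Let $(x_*,u_*)\in\mathscr A_{adm}\cap\mathscr A_{Lip}\cap\mathscr A_{lim}$ be a strong local minimizer of (\ref{P1})--(\ref{P5}). Then there are $\lambda_0\ge0$, $l_0\in\R^{s_0}$, $l_1\in\R^{s_1}$ and finite non-negative regular Borel measures $\mu_1,\dots,\mu_l$ on $\Rb$, not all zero, and a function $p:\R_+\to\R^n$ with the following properties. Each $\mu_j$ is supported on $T_j=\{t\in\Rb\mid g_j(t,x_*(t))=0\}$, and
\begin{enumerate}
\item[(a)] for all $t\in\R_+$,
\begin{align}
p(t)&=-h_{1x}^T\big(\infty,x_*(\infty)\big)l_1+\int_t^\infty H_x(s,x_*,u_*,p,\lambda_0)\,ds
      -\sum_{j=1}^l\int_{[t,\infty]} g_{jx}(s,x_*)\,d\mu_j(s), \label{Adj}\\
p(0)&={h_0'}^T\big(x_*(0)\big)l_0; \label{Trans}
\end{align}
\item[(b)] for almost all $t\in\R_+$,
\begin{equation} \label{Max}
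H\big(t,x_*(t),u_*(t),p(t),\lambda_0\big)=\max_{v\in U}H\big(t,x_*(t),v,p(t),\lambda_0\big).
\end{equation}
\end{enumerate}
\end{theorem}

Equation (\ref{Adj}) shows that $p$ is left-continuous, has bounded variation and satisfies
$$\lim_{t\to\infty}p(t)=-h_{1x}^T\big(\infty,x_*(\infty)\big)l_1-\sum_{j=1}^l g_{jx}\big(\infty,x_*(\infty)\big)\mu_j(\{\infty\}).$$
The case $l=0$ is the maximum principle without state constraints \cite[Theorem 2.9]{T}.

\section{The Proof of the Pontryagin Maximum Principle} \label{SecProof}
Besides elementary integration theory and Banach's contraction principle, we use three textbook results.
\begin{itemize}
\item \emph{Brouwer's theorem.} A continuous map of a simplex into itself has a fixed point.
\item \emph{Separation.} If $0$ is not an interior point of a convex, possibly empty, set $D\subseteq\R^q$, $q\ge1$, then $\langle e,\cdot\rangle\ge0$ on $D$ for some $e\ne0$. In a normed space, two disjoint non-empty convex sets, one of them open, are separated by a non-zero continuous linear functional.
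\item \emph{Riesz's theorem.} Every continuous linear functional on $C(\Rb,\R^k)$ is the integral against a unique $\R^k$-valued regular Borel measure on the compact space $\Rb$. Non-negative functionals correspond to non-negative measures.
\end{itemize}

\subsection{The Extended System}
We adjoin the cost as a state variable $x^0$ and put
$$y=(x^0,x), \qquad F(t,y,u)=\big(\omega(t)f(t,x,u),\,\varphi(t,x,u)\big), \qquad x^0_*(t)=\int_0^t\omega(s)f(s,x_*,u_*)\,ds.$$
Then $y_*=(x_*^0,x_*)$ solves $\dot y=F(t,y,u_*)$ and lies in the Banach space $X=C(\Rb,\R^{1+n})$. For $y\in X$ near $y_*$ let
\begin{align*}
G(y)&=\big(x^0(\infty)-x^0_*(\infty),\ g_1(\cdot,x(\cdot)),\dots,g_l(\cdot,x(\cdot))\big)\in Z:=\R\times C(\Rb,\R^l),\\
h(y)&=\big(x^0(0),\ h_0(x(0)),\ h_1(\infty,x(\infty))\big)\in\R^q, \qquad q=1+s_0+s_1.
\end{align*}
By the uniform continuity of the state derivatives, $G$ and $h$ are continuous near $y_*$ and Fr\'echet differentiable at $y_*$. Their derivatives $G'$ and $h'$ at $y_*$ are obtained by pointwise differentiation. Inequalities in $Z$, including strict ones, are meant in every component and at every $t\in\Rb$. Thus $G(y_*)\le0$ and $h(y_*)=0$.

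We fix a bounded representative of $u_*$ with values in $U$. Let $\mathscr U$ be the set of bounded measurable functions $u:\R_+\to U$ which agree with $u_*$ outside a bounded interval. The functions
$$A(t)=F_y(t,y_*,u_*), \qquad \Delta_u(t)=F(t,y_*,u)-F(t,y_*,u_*), \quad u\in\mathscr U,$$
are summable on $\R_+$. For $A$ this follows from (\ref{Sum}) and the boundedness of $f_x$. The function $\Delta_u$ has bounded support and is dominated by a multiple of $1+|\omega|$.

\subsection{Linearization}
For $b\in L_1(\R_+,\R^{1+n})$ let $(Ib)(t)=\int_0^t b(s)\,ds$. Then $Ib\in X$ and $\|Ib\|_\infty\le\|b\|_{L_1}$. By induction, the operator $Qz=I(Az)$ on $X$ satisfies
$$\|(Q^kz)(t)\|\le\frac1{k!}\Big(\int_0^t\|A(s)\|\,ds\Big)^k\|z\|_\infty.$$
Hence $\mathrm{id}-Q$ has the bounded inverse $R=\sum_{k\ge0}Q^k$, and $(Rw)(0)=w(0)$. For $a\in\R^{1+n}$, $u\in\mathscr U$ and $z\in X$ put
$$\xi(a,u)=R(a+I\Delta_u), \qquad N_u(z)=RI\big[F(\cdot,y_*+z,u)-F(\cdot,y_*,u)-Az\big],$$
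the latter whenever the bracket is summable. Applying $\mathrm{id}-Q$, we see that
\begin{equation} \label{Fix}
z=\xi(a,u)+N_u(z) \quad\Longrightarrow\quad y=y_*+z \ \text{ solves } \ \dot y=F(t,y,u), \ \text{ and $\dot y$ is summable}.
\end{equation}
Clearly $N_u(0)=0$. In what follows, $\mes$ denotes the Lebesgue measure.

\begin{lemma} \label{LemLin}
Let $\delta>0$, and let $U_1\subset\R^m$ be a compact set containing the values of $u_*$. There is an $r>0$ with the following property. If $u\in\mathscr U$ takes values in $U_1$ and $\mes\{u\ne u_*\}\le r$, then $N_u$ is defined on the ball $\|z\|_\infty\le r$ of $X$ and has Lipschitz constant at most $2\delta\|R\|$ there.
\end{lemma}

\textbf{Proof.} Take $\gamma$ small enough for both $\mathscr A_{Lip}$ and $\mathscr A_{lim}$, take $T$ from (\ref{Tail}), and let $r\le\gamma$. Inequality (\ref{Tail}) remains valid for $x_1,x_2\in C(\Rb,\R^n)$ within distance $\gamma$ of $x_*$. Indeed, $x_i-x_*$ is a uniform limit of piecewise linear, eventually constant interpolants. These lie in $W^1_\infty$ and are bounded by $\gamma$, so Fatou's lemma applies.

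Let $c$ be a bound and $\sigma$ a modulus of continuity in $x$ for $f_x$ and $\varphi_x$ on $V_\gamma\times U_1$. Put $E=\{u\ne u_*\}$. For $z,z'$ in the ball consider
$$b=F(\cdot,y_*+z,u)-F(\cdot,y_*+z',u)-A(z-z').$$
On $E$, the mean value inequality gives $\|b\|\le2c(1+|\omega|)\|z-z'\|_\infty$. Off $E$, it bounds the cost component of $b$ by $\sigma(r)|\omega|\,\|z-z'\|_\infty$ and the remaining part by $\sigma(r)\|z-z'\|_\infty$. We use the last bound on $[0,T]$ only, and (\ref{Tail}) beyond $T$. This gives
$$\|b\|_{L_1}\le\Big(2c\int_E(1+|\omega|)\,dt+\sigma(r)\big(\|\omega\|_{L_1}+T\big)+\delta\Big)\|z-z'\|_\infty.$$
By absolute continuity of the integral, the factor is at most $2\delta$ for small $r$. The case $z'=0$ shows that $N_u(z)$ is defined. Since $N_u(z)-N_u(z')=RIb$, the assertion follows. \hfill$\square$

\subsection{Periodic Needle Variations}
Let $u_1,\dots,u_d\in\mathscr U$ agree with $u_*$ on $[\tau,\infty)$, where $\tau\in\N$. Let $\Sigma$ be the set of $\alpha\in\R^d$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. Given a frequency $k\in\N$, we define for $\alpha\in\Sigma$ the disjoint sets
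$$M_i(\alpha)=\big\{t\in\R_+ \mid \alpha_1+\dots+\alpha_{i-1}\le kt-\lfloor kt\rfloor<\alpha_1+\dots+\alpha_i\big\}.$$
The control $u^\alpha\in\mathscr U$ equals $u_i$ on $M_i(\alpha)$, $i=1,\dots,d$, and $u_*$ elsewhere. In particular, $u^0=u_*$.

\begin{lemma} \label{LemNeedle}
For every $k$ and all $\alpha,\alpha'\in\Sigma$ we have $\mes\{u^\alpha\ne u^{\alpha'}\}\le d\tau\sum_i|\alpha_i-\alpha_i'|$. Moreover,
\begin{equation} \label{Av}
\sup_{\alpha\in\Sigma}\Big\|I\Delta_{u^\alpha}-\sum_{i=1}^d\alpha_i\,I\Delta_{u_i}\Big\|_\infty\to0 \qquad\text{as } k\to\infty.
\end{equation}
\end{lemma}

\textbf{Proof.} The two controls can differ at $t$ only if $t<\tau$ and, for some $i$, the number $kt-\lfloor kt\rfloor$ lies between the $i$-th partial sums of $\alpha$ and $\alpha'$. This proves the first assertion.

The function in (\ref{Av}) equals $\sum_i I(\psi_i\Delta_{u_i})$ with $\psi_i=\chi_{M_i(\alpha)}-\alpha_i$. Each $\psi_i$ is bounded by $1$, has period $1/k$ and has mean zero. So its integral over any bounded interval is at most $1/k$ in modulus. For a step function $b=\sum_j b_j\chi_{B_j}$ with finitely many bounded intervals $B_j$ we obtain
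$$\|I(\psi_i\Delta_{u_i})\|_\infty\le\|\Delta_{u_i}-b\|_{L_1}+\frac1k\sum_j\|b_j\|.$$
This bound does not depend on $\alpha$, and such step functions are dense in $L_1$. \hfill$\square$

\subsection{The Fixed Point Argument}
Consider the convex subsets of $X$
$$K=\operatorname{conv}\{\xi(a,u)\mid a\in\R^{1+n},\ u\in\mathscr U\}, \qquad K_-=\{\xi\in K\mid G(y_*)+G'\xi<0\}.$$
Optimality enters the proof only through the next lemma.

\begin{lemma} \label{LemKey}
The origin is not an interior point of $h'(K_-)\subseteq\R^q$.
\end{lemma}

\textbf{Proof.} Otherwise $h'(K_-)$ contains a simplex $S$ with $0$ in its interior. We choose preimages of the vertices in $K_-$ and interpolate affinely. This gives finitely many pairs $(a_i,u_i)$ and affine functions $c_i\ge0$ on $S$ with $\sum_ic_i=1$, such that
$$\xi_\theta:=\sum_{i=1}^dc_i(\theta)\,\xi(a_i,u_i)\in K_-, \qquad h'\xi_\theta=\theta \qquad\text{for all }\theta\in S.$$
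Since $S$ and $\Rb$ are compact, there is an $\eta>0$ with $G(y_*)+G'\xi_\theta\le-\eta$ for all $\theta\in S$. We construct an admissible process near $(x_*,u_*)$ with smaller cost. All terms $o(\varepsilon)$ below are uniform in $\theta\in S$.

\emph{Step 1: the controls.} For $\varepsilon\in(0,1)$ choose $k$ so large that the supremum in (\ref{Av}) is at most $\varepsilon^2$. With $\alpha_i=\varepsilon c_i(\theta)$ put $u_\theta=u^\alpha$ and $a_\theta=\sum_i\alpha_ia_i$. All these controls take values in one compact set $U_1$, which does not depend on $\varepsilon$ and contains the values of $u_*$. By Lemma \ref{LemNeedle},
$$\mes\{u_\theta\ne u_*\}\le d\tau\varepsilon, \qquad \|\xi(a_\theta,u_\theta)-\varepsilon\xi_\theta\|_\infty\le\|R\|\varepsilon^2.$$
In particular, $\|\xi(a_\theta,u_\theta)\|_\infty\le C\varepsilon$ with $C=\|R\|+\max_{\theta\in S}\|\xi_\theta\|_\infty$.

\emph{Step 2: the trajectories.} By Lemma \ref{LemLin}, for small $\varepsilon$ the maps $N_{u_\theta}$ have a common Lipschitz constant $L_\varepsilon$ on the ball $\|z\|_\infty\le2C\varepsilon$, and $L_\varepsilon\to0$ as $\varepsilon\to0$. Once $L_\varepsilon\le1/2$, the map
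$$\Psi_\theta(z)=\xi(a_\theta,u_\theta)+N_{u_\theta}(z)$$
is a contraction of this ball into itself. Let $z_\theta$ be its fixed point. By (\ref{Fix}), $y_\theta=y_*+z_\theta$ is a trajectory for the control $u_\theta$. Since $\|N_{u_\theta}(z_\theta)\|_\infty\le2C\varepsilon L_\varepsilon$, we have
\begin{equation} \label{Exp}
y_\theta=y_*+\varepsilon\xi_\theta+o(\varepsilon) \quad\text{in } X.
\end{equation}
For fixed $\varepsilon$, the map $\theta\mapsto y_\theta$ is continuous. Indeed, the contraction property gives
\begin{align*}
\|z_{\theta'}-z_\theta\|_\infty&\le2\|\Psi_{\theta'}(z_\theta)-\Psi_\theta(z_\theta)\|_\infty\\
&\le2\|R\|\Big(\|a_{\theta'}-a_\theta\|+\int_0^\tau\|F(t,y_\theta,u_{\theta'})-F(t,y_\theta,u_\theta)\|\,dt\Big).
\end{align*}
The integrand is dominated by a fixed multiple of $1+|\omega|$. By Lemma \ref{LemNeedle}, it vanishes outside a set whose measure tends to zero as $\theta'\to\theta$.

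\emph{Step 3: the constraints.} From (\ref{Exp}), $h(y_*)=0$ and $G(y_*)\le0$ we get
\begin{align*}
h(y_\theta)&=\varepsilon\theta+o(\varepsilon),\\
G(y_\theta)&=(1-\varepsilon)G(y_*)+\varepsilon\big(G(y_*)+G'\xi_\theta\big)+o(\varepsilon)\le-\varepsilon\eta+o(\varepsilon).
\end{align*}
So for small $\varepsilon$ we have $G(y_\theta)<0$ for all $\theta\in S$. Moreover, the continuous map $\theta\mapsto\theta-h(y_\theta)/\varepsilon$ sends $S$ into itself, because it tends uniformly to the interior point $0$. By Brouwer's theorem, $h(y_\theta)=0$ for some $\theta\in S$.

For this $\theta$ write $y_\theta=(x^0_\theta,x_\theta)$. The function $x_\theta$ lies in $W^1_\infty$, since $\varphi$ is bounded on $V_\gamma\times U_1$. Hence $(x_\theta,u_\theta)$ is admissible, and
$$J(x_\theta,u_\theta)=x_\theta^0(\infty)<x_*^0(\infty)=J(x_*,u_*), \qquad \|x_\theta-x_*\|_\infty\le2C\varepsilon.$$
As $\varepsilon$ can be arbitrarily small, this contradicts strong local minimality. \hfill$\square$

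\subsection{Completion of the Proof}
\emph{The multipliers.} By Lemma \ref{LemKey} there is an $e\in\R^q\setminus\{0\}$ with $\langle e,h'\xi\rangle\ge0$ for all $\xi\in K_-$. In other words, the convex set
$$\big\{\big(G(y_*)+G'\xi,\ \langle e,h'\xi\rangle\big)\mid\xi\in K\big\}\subseteq Z\times\R$$
does not meet the cone of strictly negative elements. This cone is open, because $\Rb$ is compact. Hence some non-zero continuous linear functional is non-positive on the cone and non-negative on the set. By Riesz's theorem it has the form $(\lambda_0,\mu_1,\dots,\mu_l,\beta)$, with numbers $\lambda_0,\beta\ge0$ and non-negative measures $\mu_j$ on $\Rb$. Write $\beta e=(\kappa,l_0,l_1)$. Then $\lambda_0,\kappa,l_0,l_1,\mu_1,\dots,\mu_l$ are not all zero.

The choice $\xi=\xi(0,u_*)=0$ gives $\sum_j\int_{\Rb} g_j(t,x_*)\,d\mu_j\ge0$. The integrands are non-positive. So each integral vanishes, and $\mu_j$ is supported on $T_j$. The separation inequality now reads
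\begin{equation} \label{Sep}
\langle P_0,\xi(0)\rangle+\int_{\Rb}\langle\xi,d\pi\rangle\ge0 \qquad\text{for all }\xi\in K,
\end{equation}
where, with the unit mass $\delta_\infty$ at infinity,
$$P_0=\big(\kappa,\ {h_0'}^T(x_*(0))\,l_0\big), \qquad
\pi=\big(\lambda_0,\ h_{1x}^T(\infty,x_*(\infty))\,l_1\big)\,\delta_\infty+\sum_{j=1}^l\big(0,\ g_{jx}(\cdot,x_*)\big)\,\mu_j.$$

\emph{The adjoint equation.} By Riesz's theorem there is a vector measure $\nu$ with
$$\int_{\Rb}\langle Rw,d\pi\rangle=\int_{\Rb}\langle w,d\nu\rangle \qquad\text{for all } w\in X.$$
Define the bounded function $P=(p^0,p)$ by $P(t)=-\nu([t,\infty])$. For $a\in\R^{1+n}$ and summable $b$, Fubini's theorem gives
\begin{equation} \label{Fub}
\int_{\Rb}\langle a+Ib,d\nu\rangle=-\langle P(0),a\rangle-\int_0^\infty\langle P,b\rangle\,dt.
\end{equation}
For $z\in X$ take $w=z-I(Az)$, so that $Rw=z$. Then (\ref{Fub}) yields
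$$\int_{\Rb}\langle z,d\pi\rangle=\int_{\Rb}\langle z,d\nu\rangle+\int_0^\infty\langle A^TP,z\rangle\,dt.$$
Thus $\pi=\nu+A^TP\,dt$ as measures. Evaluating on $[t,\infty]$, we find
$$P(t)=\int_t^\infty A^T(s)P(s)\,ds-\pi([t,\infty]).$$
Since $F$ does not depend on $x^0$, the first component says that $p^0\equiv-\lambda_0$. Therefore $\langle P,F\rangle=H$, and the remaining components are (\ref{Adj}).

\emph{Transversality and the maximum condition.} We insert $\xi(a,u)=R(a+I\Delta_u)$ into (\ref{Sep}) and use (\ref{Fub}):
\begin{equation} \label{Last}
\langle P_0-P(0),a\rangle\ge\int_0^\infty\big[H(t,x_*,u,p,\lambda_0)-H(t,x_*,u_*,p,\lambda_0)\big]\,dt, \qquad a\in\R^{1+n},\ u\in\mathscr U.
\end{equation}
The choice $u=u_*$ gives $P(0)=P_0$, that is, (\ref{Trans}) and $\kappa=-\lambda_0$. Consequently $\lambda_0,l_0,l_1,\mu_1,\dots,\mu_l$ are not all zero.

Finally, let $a=0$ and $v\in U$. Let $u$ equal $v$ on an arbitrary bounded measurable set and $u_*$ elsewhere. Then (\ref{Last}) shows that
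$$H\big(t,x_*(t),v,p(t),\lambda_0\big)\le H\big(t,x_*(t),u_*(t),p(t),\lambda_0\big) \qquad\text{for almost all } t.$$
One null set serves for all $v$ in a countable dense subset of $U$, and hence, by continuity in $v$, for all $v\in U$. Since $u_*(t)\in U$, this is (\ref{Max}). Theorem \ref{PMP} is proved. \hfill$\square$

\section{Relation to Earlier Proofs} \label{SecRelation}
The proof in \cite{T} quotes the extremal principle for locally convex problems from \cite{IT}, which rests on a generalized Lyusternik theorem. For two needle parameters $\alpha,\alpha'$, that principle requires an error which is small \emph{relative to} $\|\alpha-\alpha'\|$. To achieve this, the needle sets are adapted to the integrands, Lusin's theorem is used to control the unbounded density $\omega$, and estimates are imported from \cite[pp.~243--251]{IT}.

Lemma \ref{LemKey} needs only continuity in the parameter and the uniform estimate (\ref{Av}), which holds for arbitrary summable integrands. The extremal principle and these constructions therefore drop out. The price is one application of Brouwer's theorem. In addition, the state constraints are separated as an open cone, so the functionals $\max_t g_j(t,x(t))$ and their subdifferentials do not appear.

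One could also try to adapt recent finite horizon proofs with state constraints. Bourdin \cite{Bourdin} uses Ekeland's principle, a renorming of the space of continuous functions and two weak$^*$ limits. Dmitruk \& Osmolovskii \cite{DO} apply a multiplier rule to a family of time-transformed problems and conclude by compactness. Ioffe \cite{Ioffe}, who also covers nonsmooth data, passes to sequences of unconstrained problems and applies subdifferential calculus. Each of these first produces multipliers for auxiliary problems. Above, the set $K$ contains the variations of all comparison controls at once, so no such step occurs, even when $U$ is unbounded or not closed.

\section{Conclusions}
Under the smoothness, summability and tail assumptions of \cite{T}, the maximum principle with state constraints follows from a Lipschitz estimate, a periodic averaging estimate and a fixed point argument, followed by separation. The infinite horizon affects the argument in three places. Summability makes the linearized equation solvable on $[0,\infty]$. The tail condition (\ref{Tail}) makes the nonlinear remainder a contraction. Continuity of the constraints at infinity places them on a compact time interval, where a mass at $t=\infty$ is an ordinary atom of a Riesz measure.

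\begin{thebibliography}{99}
\bibitem{AseKry} Aseev, S.M., Kryazhimskii, A.V.: The Pontryagin maximum principle and optimal economic growth problems. Proc. Steklov Inst. Math. 257, 1--255 (2007).
\bibitem{BCF} Basco, V., Cannarsa, P., Frankowska, H.: Necessary conditions for infinite horizon optimal control problems with state constraints. Math. Control Relat. Fields 8, 535--555 (2018).
\bibitem{BY} Blot, J., Yilmaz, H.: On the proof of Michel of the maximum Pontryagin Principle. arXiv:1904.01254 (2019).
\bibitem{Bourdin} Bourdin, L.: Note on Pontryagin maximum principle with running state constraints and smooth dynamics -- Proof based on the Ekeland variational principle. arXiv:1604.04051 (2016).
\bibitem{Brodskii} Brodskii, Yu.I.: Necessary conditions for a weak extremum in optimal control problems on an infinite time interval. Math. USSR Sb. 34, 327--343 (1978).
\bibitem{DO} Dmitruk, A.V., Osmolovskii, N.P.: Variations of the $v$-change of time in problems with state constraints. Trudy Inst. Mat. Mekh. UrO RAN 24(1), 76--92 (2018).
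\bibitem{DM} Dubovitskii, A.Ya., Milyutin, A.A.: Extremum problems in the presence of restrictions. Zh. Vychisl. Mat. Mat. Fiz. 5, 395--453 (1965).
\bibitem{Gamkrelidze} Gamkrelidze, R.V.: On some extremal problems in the theory of differential equations with applications to the theory of optimal control. SIAM J. Control 3, 106--128 (1965).
\bibitem{Halkin} Halkin, H.: Necessary conditions for optimal control problems with infinite horizons. Econometrica 42, 267--272 (1974).
\bibitem{HN} Halkin, H., Neustadt, L.W.: General necessary conditions for optimization problems. Proc. Natl. Acad. Sci. USA 56, 1066--1071 (1966).
\bibitem{Ioffe} Ioffe, A.D.: Towards the theory of strong minimum. A view from variational analysis. arXiv:1904.10647 (2019).
\bibitem{IT} Ioffe, A.D., Tikhomirov, V.M.: Theory of Extremal Problems. North-Holland, Amsterdam (1979).
\bibitem{Neustadt} Neustadt, L.W.: An abstract variational theory with applications to a broad class of optimization problems I, II. SIAM J. Control 4, 505--527 (1966); 5, 90--137 (1967).
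\bibitem{Pontryagin} Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., Mishchenko, E.F.: The Mathematical Theory of Optimal Processes. Interscience, New York (1962).
\bibitem{Ramsey} Ramsey, F.P.: A mathematical theory of saving. Econ. J. 38, 543--559 (1928).
\bibitem{Seierstad} Seierstad, A.: A maximum principle for smooth infinite horizon optimal control problems with state constraints and with terminal constraints at infinity. Open J. Optim. 4, 100--130 (2015).
\bibitem{T} Tauchnitz, N.: Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints. arXiv:2007.09692 (2020).
\bibitem{TBook} Tauchnitz, N.: Notwendige Bedingungen in der Optimalen Steuerung. arXiv:1610.02829, revised version.
\end{thebibliography}

\end{document}
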